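# On the convergence of the primal–dual hybrid gradient iterates with diminishing steplengths: unbounded dual domains and steps that are not square summable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal iterates of the primal–dual hybrid gradient method, without extrapolation or averaging, for finite-dimensional convex problems $\min f_0(x)+f_1(Ax)$. The primal steplengths $\theta_k$ and the dual steplengths $\tau_k$ are fixed in advance, with $\theta_k\to0$ and $\sum\theta_k=\infty$. The theorem of Bonettini and Ruggiero requires, among other hypotheses, a bounded dual domain, $\tau_k\to\infty$ and two summability conditions. We prove that the whole primal sequence converges to a solution without any of these. It suffices that a saddle point exists, that the steplengths satisfy regularity conditions met by $\theta_k\propto k^{-a}$, $\tau_k\propto k^b$ with $0<a\le1$ and $-a<b\le a$, and that $\lim\theta_k\tau_k\|A\|^2<2$. The constant 2 cannot be increased. When the dual domain and the nonempty solution set are bounded, no regularity is needed: $\theta_k/\tau_k\to0$ implies that the objective error and the distance to the solutions vanish. Counterexamples complete the classification of these power laws, apart from two borderline cases.

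**Keywords** Convex optimization · Primal–Dual Hybrid Gradient method · Diminishing steplengths · Convergence of the iterates · Total Variation

## 1 Introduction

Variational image restoration recovers an object from blurred and noisy data by balancing a discrepancy term against a regularizer, such as the Total Variation (TV). The usual models for Gaussian, Poisson and impulse noise have the form

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(Ax),\tag{1}$$

where $f_0,f_1$ are proper, convex and lower semicontinuous, and $A\neq0$ is a matrix. Constraints on $x$ are included in $f_0$. We denote the solution set by $X^*$ and the optimal value by $f_{\min}$.

The Primal–Dual Hybrid Gradient (PDHG) method of Zhu and Chan [19] alternates a dual proximal step of length $\tau_k$ with a primal one of length $\theta_k$. Its efficiency relies on letting the steplengths vary along prescribed sequences. After the analyses in [6, 7], these choices were justified by Bonettini and Ruggiero [4], who interpreted PDHG as an $\varepsilon$-subgradient method. They assume that $X^*$ is nonempty and bounded, that $f_0$ is locally Lipschitz on its domain, and that

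$$D=\operatorname{diam}(\operatorname{dom}f_1^*)<\infty .\tag{2}$$

Their conditions on the steplengths are

**A1** $\theta_k\to0$; **A2** $\sum\theta_k=\infty$; **A3** $\tau_k\to\infty$,

together with

$$\sum\theta_k/\tau_k<\infty,\qquad\sum\theta_k^2<\infty.\tag{3}$$

They conclude that $f(x_k)\to f_{\min}$ and $\operatorname{dist}(x_k,X^*)\to0$ [4, Theorem 3]. Bonettini, Benfenati and Ruggiero [3] later obtained convergence of the iterates for a scaled version, still under (2) and summability conditions of the type (3). These two papers are the closest to the present one.

Other convergence results change the method or restrict the problem. With constant steps PDHG can fail to converge, however small the steps are, while strong convexity of one term restores convergence [9]. Extrapolation also restores it [2, 6]. The recent analysis [16] covers every small positive extrapolation parameter, but its steplength bound vanishes with that parameter. For matrix games, [13] gives an $O(1/k)$ rate for the averaged iterates. For smooth unconstrained problems, [15] obtains convergence by allowing negative steps.

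Here the method is left unchanged, and we ask which hypotheses of [4] are needed. There are three results.

- **Arbitrary convex data (Theorem 2, the main result).** Suppose that a saddle point exists, that the steplengths are regular in the sense of B1–B2 in Section 3.2, and that $\kappa=\lim\theta_k\tau_k\|A\|^2<2$. Then $x_k$ converges to a solution. We do not assume (2), (3), A3, Lipschitz continuity or boundedness of $X^*$. To our knowledge, convergence of the primal iterates for all such problems was not known for any choice of steplengths.
- **Arbitrary steplength sequences (Theorem 1).** Under (2) and A1–A2, with $X^*$ nonempty and bounded, the single condition $\theta_k/\tau_k\to0$ replaces A3, (3) and the Lipschitz hypothesis. This contains [4, Theorem 3].
- **Sharpness (Theorem 3).** Counterexamples show where convergence stops.

For $\theta_k=\theta k^{-a}$ and $\tau_k=\tau k^b$ with $0<a\le1$, the hypotheses of [4, Theorem 3] amount to $a>1/2$ and $a+b>1$. Our results give the table below. Here $\kappa\in[0,\infty]$, and "fails" means failure for some problem and some starting point, with the schedule started at a sufficiently large index.

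| Problems with a saddle point | Conclusion | Holds if | Fails if |
|---|---|---|---|
| (2) and $X^*$ bounded | $\operatorname{dist}(x_k,X^*)\to0$ | $a+b>0$ | $a+b\le0$ |
| (2) | $x_k$ tends to a solution | $a+b>0$, and either $a>\frac12$ or $\kappa<2$ | $a+b\le0$, or both $a<\frac12$ and $\kappa>2$ |
| all | $x_k$ tends to a solution | $a+b>0$ and $\kappa<2$ | $a+b\le0$ or $\kappa>2$ |

The cases that the table leaves undecided have $\kappa=2$ or $a=1/2$.

Several tools come from earlier work. The condition $\theta_k/\tau_k\to0$ is the time-scale separation of stochastic approximation [5], and dual errors were estimated over blocks of iterations in [12]. The proof of Theorem 2 uses multipliers of Zames–Falb type [17, 18], which were brought into optimization in [11], and the quadratic invariant of alternating gradient steps [1]. The counterexamples adapt the idea of fitting a convex function or a monotone map to a periodic orbit [8, 14].

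Section 2 contains three lemmas on sequences. Section 3 proves the theorems, and Section 4 applies them to TV restoration.

## 2 Definitions and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm. The letters $c,C$ denote positive constants that may change from line to line. A sequence has *bounded variation* if $\sum|\alpha_{k+1}-\alpha_k|<\infty$.

For a proper lower semicontinuous convex function $\Gamma$, Fenchel's inequality states that $\langle\pi,w\rangle\le\Gamma^*(\pi)+\Gamma(w)$, with equality exactly when $\pi\in\partial\Gamma(w)$. We call $\Gamma$ *normalized* if $\Gamma\ge0=\Gamma(0)$. In that case $\Gamma^*$ is normalized too.

**Definition 1** *A sequence $\{\alpha_k\}$ is tempered if it is eventually positive and $\alpha_{k+1}/\alpha_k=1+O(1/k)$.*

Products, real powers and shifts of tempered sequences are tempered. Summing logarithms shows that, for some $r>0$ and all large $m$,

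$$\alpha_l/\alpha_k\le(1+|k-l|/m)^r\qquad(k,l\ge m).\tag{4}$$

**Lemma 1** *Let $0<\mu<\sqrt2$. There are real numbers $\psi_j$, $j\in\mathbb Z$, decaying faster than every power of $|j|$, and a real $C^\infty$ function $\chi$ on $[0,2\pi]$, vanishing where $2\sin(\omega/2)\le\mu$, such that*

$$\psi_0=1,\qquad\psi_j\le0\ \ (j\ne0),\qquad\sum_{j\ne0}|\psi_j|<1,$$

$$\sum_j\psi_j\sin\big((\tfrac12-j)\omega\big)=\chi(\omega)^2\qquad(0\le\omega\le2\pi).\tag{5}$$

*Proof.* Put $\omega=\pi+2t$, and define $t_0\in(\pi/4,\pi/2)$ by $2\cos t_0=\mu$. For an even continuous $\Phi$ supported in $(-t_0,t_0)$ and odd $r\ge1$, let $\hat\Phi(r)=\int\Phi(t)\cos rt\,dt$. If these coefficients are absolutely summable, then

$$\Phi(t)=\frac2\pi\sum_{r\text{ odd}}\hat\Phi(r)\cos rt\qquad(|t|\le\pi/2).$$

Set $\Delta(\Phi)=\hat\Phi(1)-\sum_{r\ge3}|\hat\Phi(r)|$. We construct a function $\Phi$ which is the square of a smooth function and has $\Delta(\Phi)>0$.

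Let $\Phi_0(t)=\sin(\pi/4-|t|)$ for $|t|\le\pi/4$, and $\Phi_0=0$ elsewhere. For odd $r$, the number $c_r=\sqrt2-2\cos(r\pi/4)$ is $0$ or $2\sqrt2$. Integration gives

$$\hat\Phi_0(1)=\frac{\pi\sqrt2}8,\qquad\hat\Phi_0(r)=\frac{c_r}{r^2-1}\quad(r\ge3).$$

The expansion at $t=0$ gives $\sum\hat\Phi_0(r)=\pi\sqrt2/4$. Hence $\Delta(\Phi_0)=0$.

Choose $0<s<\min\{\pi/8,t_0-\pi/4\}$, let $T(t)=\max\{s-|t|,0\}$, and set

$$\Phi_1(t)=\Phi_0(t)+\tfrac14\big[T(t-\tfrac\pi4)+T(t+\tfrac\pi4)-\sqrt2\,T(t)\big].$$

Then $\Phi_1\ge0$, because $\Phi_0\ge\sin(\pi/8)>\sqrt2s/4$ on $[-s,s]$. Moreover,

$$\hat\Phi_1(r)=\hat\Phi_0(r)-\tfrac14c_r\hat T(r),\qquad\hat T(r)=\frac{2(1-\cos rs)}{r^2}\in[0,4/r^2].$$

The first coefficient is unchanged. The others remain nonnegative and do not increase, and the one with $r=3$ decreases strictly. Thus $\Delta(\Phi_1)>0$.

Convolve $\Phi_1$ with a smooth even probability density of small support. This multiplies every coefficient by a number in $[-1,1]$, and the first by a number arbitrarily close to 1. We obtain a smooth $\Phi_2\ge0$, supported in $(-t_0,t_0)$, with $\Delta(\Phi_2)>0$. Take an even $\zeta\in C_c^\infty(-t_0,t_0)$ equal to 1 on the support of $\Phi_2$. For small $\epsilon>0$, the function

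$$\Phi=\Phi_2+\epsilon\zeta^2=\big(\zeta\sqrt{\Phi_2+\epsilon}\big)^2$$

has the required properties.

Since $\cos((2l+1)t)=(-1)^l\sin((l+\frac12)\omega)$, a positive multiple of $\Phi$ has the form $\chi(\omega)^2=\sum_{l\ge0}b_l\sin((l+\frac12)\omega)$. Here $b_0=1$, $\sum_{l\ge1}|b_l|<1$, and $b_l$ decays rapidly. Set $\psi_0=1$, $\psi_1=0$ and, for $l\ge1$, $\psi_{-l}=\min\{b_l,0\}$ and $\psi_{l+1}=-\max\{b_l,0\}$. □

In the next two lemmas $\mu,\psi,\chi$ are as in Lemma 1, and $\gamma>0$ is defined by $\sum_{j\ne0}|\psi_j|=1-2\gamma$. The first is a weighted form of the Zames–Falb inequality.

**Lemma 2** *Let $\{\alpha_k\},\{\alpha'_k\}$ be tempered. There is $m_0$, depending only on $\psi$ and on the ratios of consecutive terms of these sequences, such that the following holds for $m\ge m_0$. Let $\Gamma$ be normalized and $\pi_k\in\partial\Gamma(w_k)$ for $k>m$, with $\{\alpha_k\pi_k\}$ and $\{\alpha'_kw_k\}$ square summable. Then $S=\sum_{k>m}\alpha_k\alpha'_k\langle\pi_k,w_k\rangle$ has nonnegative terms, and*

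$$\sum_{k,l>m}\psi_{k-l}\,\alpha_k\alpha'_l\langle\pi_k,w_l\rangle\ge\gamma S,\tag{6}$$

$$\sum_{k>N}\alpha_k\alpha'_{k-1}\langle\pi_k,w_{k-1}\rangle\le2S\qquad(N>m).\tag{7}$$

*Proof.* We have $S=\sum_{k>m}\alpha_k\alpha_k'(\Gamma^*(\pi_k)+\Gamma(w_k))$. Fenchel's inequality and (4) give

$$\alpha_k\alpha'_l\langle\pi_k,w_l\rangle\le(1+|k-l|/m)^r\big[\alpha_k\alpha'_k\Gamma^*(\pi_k)+\alpha_l\alpha'_l\Gamma(w_l)\big].$$

Any sum of the left sides over pairs with $k-l=j$ is therefore at most $(1+|j|/m)^rS$. For large $m$ this proves (7). By dominated convergence, $\sum_{j\ne0}|\psi_j|(1+|j|/m)^r\le1-\gamma$ for large $m$, which proves (6). □

**Lemma 3** *Fix $0<\mu_0<\mu$. Let $z_k=(U_k,V_k)$, $k\ge m$, be square summable, and put $M=\sup_{k\ge m}\|z_k\|$. Suppose that $0\le h_k\|A\|\le\mu_0$ for $k\ge m$ and that $\eta=\|A\|\sum_{k>m}|h_k-h_{k-1}|\le1$. For $k>m$ define*

$$R_k=z_{k-1}-z_k+\big(-h_kA^TV_k,\ h_{k-1}AU_{k-1}\big).\tag{8}$$

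*Then, with $C$ depending only on $\mu_0,\mu,\psi,\chi$,*

$$\sum_{k,l>m}\psi_{k-l}\langle R_k,z_l\rangle\le C\big(\|z_m\|M+\eta M^2\big),\tag{9}$$

$$\tfrac14\|z_N\|^2\le\sum_{k>N}\langle R_k,z_k+z_{k-1}\rangle+\eta M^2\qquad(N\ge m).\tag{10}$$

*Proof.* Let $E_k=\|z_k\|^2+h_k\langle AU_k,V_k\rangle$. Since $\mu_0<\sqrt2$, we have $E_k\ge\|z_k\|^2/4$. Expanding (8) gives

$$E_{k-1}-E_k=\langle R_k,z_k+z_{k-1}\rangle+(h_k-h_{k-1})\langle AU_{k-1},V_k\rangle.$$

As $E_k\to0$, summation over $k>N$ proves (10).

To prove (9), set $z_k=0$ and $h_k=h_m$ for $k<m$, and use (8) for all $k\in\mathbb Z$. Then $R_k=0$ for $k<m$, $\|R_m\|\le C\|z_m\|$, and $\|R_k\|\le CM$ for all $k$. The left side of (9) therefore differs by at most $C\|z_m\|M$ from $\sum_j\psi_jc_j$, where $c_j=\sum_{k\in\mathbb Z}\langle R_k,z_{k-j}\rangle$.

Put $W_k=h_kV_k$, $\rho_j=\sum_k\langle z_k,z_{k-j}\rangle$ and $\sigma_j=\sum_k\langle AU_{k-j},W_k\rangle$. Then

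$$c_j=\rho_{j-1}-\rho_j-\sigma_j+\sum_lh_{l+j-1}\langle AU_{l+j-1},V_l\rangle.$$

The last sum differs from $\sigma_{1-j}$ by at most $|j-1|\eta M^2$. Up to a total error $C\eta M^2$, we may thus replace $c_j$ by $\tilde c_j=\rho_{j-1}-\rho_j-\sigma_j+\sigma_{1-j}$.

Write $\hat z(\omega)=\sum z_ke^{-ik\omega}$, and extend the inner product to a Hermitian one, linear in its first argument. Parseval's identity gives

$$\tilde c_j=-\int_0^{2\pi}\sin\big((\tfrac12-j)\omega\big)\Big[2\sin\tfrac\omega2\,\|\hat z\|^2+2ie^{-i\omega/2}\langle A\hat U,\hat W\rangle\Big]\frac{d\omega}{2\pi}.$$

Let $\|\cdot\|_2$ be the norm of $L^2(d\omega/2\pi)$. By (5) and the support of $\chi$,

$$\sum_j\psi_j\tilde c_j\le-\mu\|\chi\hat z\|_2^2+2\|A\|\,\|\chi\hat U\|_2\|\chi\hat W\|_2.$$

The periodic extension of $\chi$ is smooth, so $\chi=\sum\chi_je^{-ij\omega}$ with $\sum|j\chi_j|<\infty$. The function $\chi\hat W$ is the transform of the sequence

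$$h_k\sum_j\chi_jV_{k-j}+\sum_j\chi_j(h_{k-j}-h_k)V_{k-j}.$$

The second term has $\ell^1$ norm, and hence $\ell^2$ norm, at most $C\eta M/\|A\|$. It follows that $\|A\|\|\chi\hat W\|_2\le\mu_0\|\chi\hat V\|_2+C\eta M$. Consequently

$$\sum_j\psi_j\tilde c_j\le-(\mu-\mu_0)\|\chi\hat z\|_2^2+C\eta M\|\chi\hat z\|_2\le C\eta^2M^2,$$

and (9) follows. □

## 3 The primal–dual scheme

We study Algorithm 2 of [4], indexed so that the $k$-th steplengths produce the $k$-th iterate.

**Algorithm (PDHG)** Choose $x_0,y_0$. For $k=1,2,\dots$ compute

$$y_k=(I+\tau_k\partial f_1^*)^{-1}(y_{k-1}+\tau_kAx_{k-1}),\tag{11}$$

$$x_k=(I+\theta_k\partial f_0)^{-1}(x_{k-1}-\theta_kA^Ty_k).\tag{12}$$

A *saddle point* is a pair with $-A^Ty^*\in\partial f_0(x^*)$ and $y^*\in\partial f_1(Ax^*)$. If $(x^*,y^*)$ is one, then so is $(\hat x,y^*)$ for every $\hat x\in X^*$. Under (2) the function $f_1$ is finite and Lipschitz, so a saddle point exists whenever $X^*\ne\emptyset$.

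Given a saddle point, put $u_k=x_k-x^*$ and $v_k=y_k-y^*$, and introduce the normalized functions

$$\varphi(u)=f_0(x^*+u)-f_0(x^*)+\langle y^*,Au\rangle,\qquad g(v)=f_1^*(y^*+v)-f_1^*(y^*)-\langle v,Ax^*\rangle.$$

Since $g^*(q)=f_1(Ax^*+q)-f_1(Ax^*)-\langle y^*,q\rangle$, we have

$$f(x^*+u)-f_{\min}=\varphi(u)+g^*(Au).\tag{13}$$

With suitable $p_k\in\partial\varphi(u_k)$ and $q_k\in\partial g(v_k)$, the iteration becomes

$$u_{k-1}-u_k=\theta_k(p_k+A^Tv_k),\qquad v_{k-1}-v_k=\tau_k(q_k-Au_{k-1}).\tag{14}$$

### 3.1 Bounded dual domain

In this subsection we assume (2) and $X^*\neq\emptyset$, and we set $L=D\|A\|$. In place of A3 we require

**A3′** $\theta_k/\tau_k\to0$.

For $v\in\operatorname{dom}g$ we have $\|v\|\le D$, and the function

$$G(u,v)=g^*(Au)+g(v)-\langle v,Au\rangle=\sup_{w\in\operatorname{dom}g}\{\langle w-v,Au\rangle-g(w)+g(v)\}$$

is nonnegative and $L$-Lipschitz in $u$. The number

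$$\varepsilon_k=G(u_{k-1},v_k)=f_1(Ax_{k-1})+f_1^*(y_k)-\langle y_k,Ax_{k-1}\rangle$$

does not depend on the saddle point. As observed in [4], $A^Ty_k$ is an $\varepsilon_k$-subgradient of $f_1\circ A$ at $x_{k-1}$, and $\varepsilon_k\le D^2/(2\tau_k)$. We first show that many short dual steps are as effective as one long step.

**Lemma 4** *Let $\{x_k\}$ be any sequence and let $\{y_k\}$ satisfy (11). For $1\le m<N$,*

$$\varepsilon_N\le\frac{D^2}{2\sum_{k=m+1}^N\tau_k}+2L\ell,\qquad\text{where }\ \ell=\sum_{k=m+1}^{N-1}\|x_k-x_{k-1}\|.$$

*Proof.* The point $v_k$ minimizes $G(u_{k-1},\cdot)+\|\cdot-v_{k-1}\|^2/(2\tau_k)$. Hence, for $w\in\operatorname{dom}g$,

$$\varepsilon_k\le G(u_{k-1},w)+\frac{\|w-v_{k-1}\|^2-\|w-v_k\|^2}{2\tau_k}.\tag{15}$$

The choice $w=v_{k-1}$ gives $\varepsilon_k\le\varepsilon_{k-1}+L\|x_{k-1}-x_{k-2}\|$. Thus $\varepsilon_N\le\varepsilon_k+L\ell$ for $m<k\le N$.

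Now choose $w\in\partial g^*(Au_m)$. Then $G(u_m,w)=0$, so $G(u_{k-1},w)\le L\ell$ for the same $k$. Multiplying (15) by $\tau_k$ and summing gives $\sum\tau_k\varepsilon_k\le L\ell\sum\tau_k+D^2/2$. The claim follows. □

Take the inner product of the first equation in (14) with $u_{k-1}-u_k$, and then with $u_k$. For $k\ge2$, the subgradient inequality gives

$$\varphi(u_k)+\frac{\|u_k-u_{k-1}\|^2}{2\theta_k}\le\varphi(u_{k-1})+\frac{\theta_kL^2}2,\tag{16}$$

$$\|u_k\|^2\le\|u_{k-1}\|^2-\|u_k-u_{k-1}\|^2-2\theta_k\big(\varphi(u_k)+\langle v_k,Au_k\rangle\big).\tag{17}$$

Also $\langle v_k,Au_k\rangle\ge g^*(Au_k)-G(u_k,v_k)\ge g^*(Au_k)-\varepsilon_k-L\|u_k-u_{k-1}\|$. Therefore (13) and (17) imply

$$\|u_k\|^2\le\|u_{k-1}\|^2-2\theta_k\big(f(x_k)-f_{\min}-\varepsilon_k\big)+\theta_k^2L^2.\tag{18}$$

**Lemma 5** *Under A1, A2 and A3′, the PDHG iterates satisfy $\varepsilon_N=o(1+r_N)$, where $r_N=\max_{k<N}\|u_k\|$.*

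*Proof.* Fix $s\in(0,1)$. For large $N$, choose $1\le i<m<N$ with $\sum_{k=m+1}^N\theta_k\in[s,2s]$ and $\sum_{k=i+1}^m\theta_k\in[1,2]$. This is possible by A1–A2, and $m\to\infty$ with $N$.

Summing (17) over $i<k\le m$ shows that $\varphi(u_k)\le r_N^2/2+Lr_N$ for one of these indices. By (16), $\varphi(u_m)\le(r_N+L)^2$. Using (16) again and the Cauchy–Schwarz inequality, the path length in Lemma 4 satisfies

$$\ell^2\le2s\big(2\varphi(u_m)+2sL^2\big)\le8s(r_N+L)^2.$$

By A3′, $\sum_{k=m+1}^N\tau_k\to\infty$. Lemma 4 now gives $\limsup\varepsilon_N/(1+r_N)\le C\sqrt s$, and $s$ is arbitrary. □

**Theorem 1** *Assume (2), $X^*\ne\emptyset$, A1, A2 and A3′.*

*(i) If $X^*$ is bounded, then $\operatorname{dist}(x_k,X^*)\to0$ and $f(x_k)\to f_{\min}$.*

*(ii) If $\sum\theta_k^2<\infty$ and $\{\theta_k/\tau_k\}$ has bounded variation, then $x_k$ converges to a point of $X^*$ and $f(x_k)\to f_{\min}$, whether or not $X^*$ is bounded.*

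*Proof.* We first prove that $\{x_k\}$ is bounded. In case (i), convexity and the boundedness of $X^*$ give $f(x^*+u)-f_{\min}\ge c\|u\|$ for all large $\|u\|$. If the iterates were unbounded, there would be a subsequence with $\|u_N\|>r_N$ and $\|u_N\|\to\infty$. Lemma 5 and (18) would then give $\|u_N\|<\|u_{N-1}\|\le r_N$ for large $N$, a contradiction.

In case (ii), put $w_k=\theta_k/\tau_k$. By (14), $\|v_k\|^2\le\|v_{k-1}\|^2+2\tau_k\langle v_k,Au_{k-1}\rangle$. Multiplying by $w_k$ and adding (17), we obtain

$$\|u_k\|^2+w_k\|v_k\|^2\le\|u_{k-1}\|^2+w_{k-1}\|v_{k-1}\|^2+D^2|w_k-w_{k-1}|+L^2\theta_k^2.$$

The last two terms are summable, and $w_k\|v_k\|^2\to0$. Hence $\|x_k-x^*\|$ converges for every $x^*\in X^*$.

In both cases Lemma 5 now gives $\varepsilon_k\to0$. Since (18) holds for every $x^*\in X^*$, the distances $d_k=\operatorname{dist}(x_k,X^*)$ satisfy

$$d_k^2\le d_{k-1}^2-2\theta_k\big(f(x_k)-f_{\min}-o(1)\big).\tag{19}$$

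Fix $\rho>0$. By boundedness and lower semicontinuity, $f(x_k)-f_{\min}\ge c_\rho>0$ whenever $d_k\ge\rho$. For every large $k$, therefore, either $d_k<\rho$ or $d_k^2\le d_{k-1}^2-c_\rho\theta_k$. By A2 the distance falls below $\rho$, and it then stays there. Thus $d_k\to0$. In case (ii), taking a cluster point as $x^*$ proves that $x_k$ converges.

It remains to treat the objective values. The map $x\mapsto g^*(A(x-x^*))$ is $L$-Lipschitz and vanishes on $X^*$, so $g^*(Au_k)\to0$. Fix $s>0$ and choose $m<N$ as in Lemma 5. Summing (19) over $m<k\le N$ and using (13) gives $\min_{m<k\le N}\varphi(u_k)\to0$. By (16), $\limsup\varphi(u_N)\le sL^2$. Letting $s\to0$ and using (13) completes the proof. □

**Remark.** Part (ii) is a modest extension of the quasi-Fejér argument of [3]. It covers every schedule allowed in [4, Theorem 3]. Part (i) also allows constant or vanishing dual steps.

**Remark.** A3′ can replace A3 in the primal–explicit scheme of [4, Theorem 2] as well. The hypotheses there give $\|x_k-x_{k-1}\|\le C\theta_k$, so Lemma 4, on the blocks used above, gives $\varepsilon_k\to0$. One then applies [10, Theorem 3], as restated in [4, Theorem 1]. It says that, under A1–A2 and with a nonempty bounded solution set, a projected $\varepsilon$-subgradient method with bounded directions and vanishing errors satisfies the conclusion of (i).

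### 3.2 Arbitrary dual domain

We now drop (2). The errors $\varepsilon_k$ may then be infinite, so the $\varepsilon$-subgradient interpretation is lost. Instead, we rescale the dual variable so that the decrease of $\theta_k/\tau_k$ acts as a damping term. Define

$$\nu_k=\sqrt{\theta_k/\tau_{k+1}},\qquad h_k=\sqrt{\theta_k\tau_{k+1}},\qquad\beta_k=\nu_{k-1}/\nu_k-1.$$

Our assumptions are:

**B1** $\{\theta_k\},\{\tau_k\},\{\beta_k\}$ are tempered, $\liminf k\theta_k>0$ and $\liminf k\beta_k>0$.

**B2** $\{h_k\}$ has bounded variation, and $\kappa=\lim h_k^2\|A\|^2=\lim\theta_k\tau_k\|A\|^2<2$.

They imply $\nu_k\to0$, as well as A1, A2 and A3′. As an example, suppose that

$$\theta_{k+1}/\theta_k=1-a/k+O(k^{-2}),\qquad\tau_{k+1}/\tau_k=1+b/k+O(k^{-2}),$$

as happens for shifted powers and for positive rational functions of $k$. Then $\beta_k=\frac{a+b}{2k}+O(k^{-2})$ and $h_{k+1}/h_k=1+\frac{b-a}{2k}+O(k^{-2})$. So B1–B2 hold when $0<a\le1$, $a+b>0$ and $\kappa<2$.

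Put $U_k=u_k$, $V_k=\nu_kv_k$ and $z_k=(U_k,V_k)$.

**Lemma 6** *Under B1–B2 there are $m_0$ and $C$, depending only on the steplengths and on $\|A\|$, such that for every saddle point and every $m\ge m_0$,*

$$\sup_{k\ge m}\|z_k\|^2+\sum_{k>m}\Big[\theta_k\varphi(u_k)+h_{k-1}\nu_k\,g^*(q_k)+\beta_k\|V_k\|^2\Big]\le C\|z_m\|^2.\tag{20}$$

*Proof.* Choose $\sqrt\kappa<\mu_0<\mu<\sqrt2$. Take $m$ so large that $h_k\|A\|\le\mu_0$ and $\beta_k>0$ for $k\ge m$, and that $\eta\le1$ in Lemma 3. With $R_k$ as in (8), equations (14) are the case $\delta=0$ of

$$R_k=\big(\theta_kp_k,\ h_{k-1}q_k+\beta_kV_k\big)+\delta k\,z_k,\qquad p_k\in\partial\varphi(U_k),\quad q_k\in\partial g(V_k/\nu_k).\tag{21}$$

Lemmas 2 and 3 need square summable sequences. We therefore first solve (21) for $k>m$ with $\delta>0$, keeping the given $z_m$. Written out, the system is

$$(1+\beta_k+\delta k)V_k+h_{k-1}q_k=V_{k-1}+h_{k-1}AU_{k-1},$$

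$$(1+\delta k)U_k+\theta_kp_k=U_{k-1}-h_kA^TV_k.$$

These are two successive resolvent equations. They determine $z_k,p_k,q_k$ uniquely and, for fixed $k$, continuously in $\delta\ge0$. Since $\langle q_k,V_k\rangle\ge0$ and $\langle p_k,U_k\rangle\ge0$, they give $\|z_k\|\le C\|z_{k-1}\|/(1+\delta k)$. For $\delta>0$, the sequence $z_k$ and every term of (21) are thus square summable.

The product $\langle R_k,z_l\rangle$ is a sum of four terms of the form treated in Lemma 2:

| $\Gamma$ | $\pi_k$ | $w_k$ | $\alpha_k$ | $\alpha'_k$ |
|---|---|---|---|---|
| $\varphi$ | $p_k$ | $U_k$ | $\theta_k$ | $1$ |
| $g$ | $q_k$ | $V_k/\nu_k$ | $h_{k-1}$ | $\nu_k$ |
| $\frac12\lVert\cdot\rVert^2$ | $V_k$ | $V_k$ | $\beta_k$ | $1$ |
| $\frac12\lVert\cdot\rVert^2$ | $z_k$ | $z_k$ | $\delta k$ | $1$ |

All the weights are tempered, and their consecutive ratios do not depend on $\delta$. Lemma 2 therefore applies for large $m$, uniformly in $\delta$. Let $S=\sum_{k>m}\langle R_k,z_k\rangle$ and $M=\sup_{k\ge m}\|z_k\|$. Comparing (6) with (9) gives

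$$\gamma S\le C\big(\|z_m\|M+\eta M^2\big).$$

By (7) and (10), $\|z_N\|^2/4\le3S+\eta M^2$ for $N>m$. Hence

$$M^2\le\|z_m\|^2+C\|z_m\|M+C\eta M^2.$$

By B2, $\eta\to0$ as $m\to\infty$. For large $m$ we conclude that $M\le C\|z_m\|$ and $S\le C\|z_m\|^2$, with $C$ independent of $\delta$.

Finally, $\langle p_k,U_k\rangle\ge\varphi(U_k)$ and $\langle q_k,V_k/\nu_k\rangle\ge g^*(q_k)$, so $S$ dominates the series in (20) for the perturbed sequence. Restrict the supremum and the series to $k\le N$, let $\delta\to0$ using lower semicontinuity, and then let $N\to\infty$. □

Lemma 6 gives boundedness. To obtain convergence we must find arbitrarily late indices at which $x_m$ is close to a solution and, at the same time, $V_m$ is small.

**Theorem 2** *Suppose that a saddle point exists and that B1–B2 hold. Then, for every starting point, $x_k$ converges to a solution of (1), and $\sqrt{\theta_k/\tau_k}\,y_k\to0$.*

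*Proof.* Fix a saddle point and put

$$e_k=\|V_k\|^2+\varphi(u_k)+g^*(q_{k+1}).$$

Since $h_{k-1}\nu_k\sim\theta_k$, B1 and (20) give $\sum e_k/k<\infty$. The mean of $e_k$ over $K\le k<2K$ therefore tends to zero as $K\to\infty$.

*Choice of blocks.* Let $J=\lceil1/h_K\rceil$. We have $1\le Jh_K\le C$. Also $J=o(K)$, because $Kh_K=K\theta_K/\nu_K\to\infty$. For large $K$, disjoint intervals of $3J$ integers cover at least half of $[K,2K)$. On one of them the mean of $e_k$ is $o(1)$. Let $m$ and $N$ minimize $e_k$ on the first and on the last third of that interval. Then $J\le N-m\le3J$, and

$$e_m\to0,\qquad e_N\to0,\qquad\frac1J\sum_{k=m}^Ne_k\to0.\tag{22}$$

By (4), tempered sequences vary by bounded factors on $[K,2K]$. Using the Cauchy–Schwarz inequality and $\tau_{k+1}=h_k/\nu_k$, we get

$$\sum_{k=m}^Nh_k\|V_k\|\to0,\qquad T:=\sum_{k=m}^{N-1}\tau_{k+1}\ge\frac c{\nu_K}.\tag{23}$$

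*The primal iterates are almost constant on a block.* The sequence $\{u_k\}$ is bounded, so along a subsequence of $K$ we have $u_m\to\hat u$. By (22) and lower semicontinuity, $\varphi(\hat u)=0$. Thus $\hat u$ minimizes $\varphi$ and is fixed by all its resolvents. Now

$$u_k=(I+\theta_k\partial\varphi)^{-1}(u_{k-1}-h_kA^TV_k),$$

and resolvents are nonexpansive. It follows that

$$\max_{m\le k\le N}\|u_k-\hat u\|\le\|u_m-\hat u\|+\|A\|\sum_{k=m}^Nh_k\|V_k\|\to0.\tag{24}$$

*The cluster point is a solution.* Let $\lambda_k=\tau_{k+1}/T$ for $m\le k<N$. These weights sum to 1 and are at most $C/J$. By (14),

$$\bar q:=\sum\lambda_kq_{k+1}=A\sum\lambda_ku_k-\frac{v_N-v_m}T.$$

By (23), the last term has norm at most $C(\|V_N\|+\|V_m\|)$, which tends to zero. Together with (24), this shows $\bar q\to A\hat u$. Convexity and (22) give $g^*(\bar q)\le\sum\lambda_ke_k\to0$, so $g^*(A\hat u)=0$. By (13), $\hat x=x^*+\hat u$ belongs to $X^*$.

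*Convergence of the whole sequence.* Apply Lemma 6 to the saddle point $(\hat x,y^*)$ at the selected indices $m$:

$$\sup_{k\ge m}\big(\|x_k-\hat x\|^2+\|V_k\|^2\big)\le C\big(\|x_m-\hat x\|^2+\|V_m\|^2\big)\to0.$$

Hence $x_k\to\hat x$ and $V_k\to0$. Since $\nu_k\to0$ and $\nu_k^2\sim\theta_k/\tau_k$, the last assertion follows. □

**Remark.** If $f_0$ is continuous on its domain and $f_1$ is continuous at $A\hat x$, then also $f(x_k)\to f_{\min}$. Some such hypothesis is needed, since $f(x_k)$ may be infinite when $f_1$ encodes constraints.

**Remark.** The dual iterates themselves can be unbounded. Take $n=1$, $A=1$, $f_0=0$, and let $f_1$ be the indicator of $\{0\}$. Each iteration is linear with determinant 1, so $x_ky_k'-x_k'y_k$ is a nonzero constant for two independent trajectories. Under B1–B2 both $x_k$ and $x'_k$ tend to zero, which forces $|y_k|+|y_k'|\to\infty$.

### 3.3 Sharpness of the steplength conditions

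We first construct an orbit that the dual iterates can follow when $\kappa>2$.

**Lemma 7** *For every $\kappa\in(2,\infty]$ there are an orthogonal map $\Omega$ of $\mathbb R^4$, an integer $J$ and a vector $e$ with the following properties. We have $\Omega^J=I$, the map $I-\Omega$ is invertible, and $0$ is interior to $P=\operatorname{conv}\{\Omega^je\}$. Moreover, the vector*

$$Q=(I-\Omega)^{-1}e-\kappa^{-1}(I-\Omega^{-1})e$$

*satisfies $\langle Q,e\rangle>0$ and $\langle Q,\Omega^je\rangle<\langle Q,e\rangle$ for $0<j<J$.*

*Proof.* Choose $J\ge6$ with $J\equiv2\pmod4$ and $2+2\sin(\pi/J)<\kappa$. The angles $\omega_\pm=\pi/2\pm\pi/J$ are multiples of $2\pi/J$. Identify $\mathbb R^4$ with $\mathbb C^2$ and put $\Omega=\operatorname{diag}(e^{i\omega_+},e^{i\omega_-})$. We have

$$\frac1{1-e^{i\omega}}-\frac{1-e^{-i\omega}}\kappa=ie^{-i\omega/2}s(\omega),\qquad s(\omega)=\frac1{2\sin(\omega/2)}-\frac{2\sin(\omega/2)}\kappa.$$

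Since $4\sin^2(\omega_\pm/2)=2\pm2\sin(\pi/J)<\kappa$, both $s(\omega_\pm)$ are positive. Take $e=(s(\omega_+)^{-1/2},s(\omega_-)^{-1/2})$. Its orbit spans $\mathbb R^4$ and sums to zero, so $0$ is interior to $P$. Furthermore,

$$\langle Q,\Omega^je\rangle=\sum_\pm\sin\big((j+\tfrac12)\omega_\pm\big)=2\sin\frac{(2j+1)\pi}4\cos\frac{(2j+1)\pi}{2J}.$$

This equals $\sqrt2\cos(\pi/2J)$ for $j=0$ and the opposite number for $j=J-1$. It has smaller modulus for $0<j<J-1$. □

**Theorem 3** *Let $\theta_k=\theta k^{-a}$ and $\tau_k=\tau k^b$, with $\theta,\tau>0$ and $0<a\le1$. Let $A=I$ and $\kappa=\lim\theta_k\tau_k\in[0,\infty]$. In each case below, PDHG is started at a suitable index $k_0$ from a suitable point.*

*(i) If $a+b\le0$, then for $f_0=0$ and $f_1=|\cdot|$ on $\mathbb R$ the iterates $x_k$ need not tend to the solution.*

*(ii) If $\kappa>2$, there is a finite convex $f_1$ on $\mathbb R^4$ with a unique minimizer such that, with $f_0=0$, we have $\|x_k\|\to\infty$.*

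*(iii) If $\kappa>2$ and $a<1/2$, there is a problem in $\mathbb R^5$ satisfying (2), with $X^*$ nonempty and bounded, for which $\{x_k\}$ does not converge.*

*Proof.* (i) Consider the linear iteration $y_k=y_{k-1}+\tau_kx_{k-1}$, $x_k=x_{k-1}-\theta_ky_k$. Its $k$-th step has determinant 1 and preserves the form

$$E_k(x,y)=y^2+(\tau_k/\theta_k)x^2+\tau_kxy.$$

Since $\theta_k\tau_k\to0$, for large $k$ we have $E_k\ge\frac12(y^2+(\tau_k/\theta_k)x^2)\ge\sqrt{\tau_k/\theta_k}\,|xy|$. As $\tau_k/\theta_k$ is nonincreasing,

$$E_{k+1}\le E_k+|\tau_{k+1}-\tau_k|\,|xy|\le\big(1+Ck^{-1-(a-b)/2}\big)E_k.$$

Here $a>b$, so $y_k$ is bounded along every solution. Two independent solutions with small initial data keep their dual components in $[-1,1]$, and are therefore PDHG trajectories. Their determinant $x_ky_k'-x_k'y_k$ is a nonzero constant, so $x_k$ and $x_k'$ cannot both tend to zero.

*A construction for (ii) and (iii).* Now $b\ge a$. Take $\Omega,e,Q,P$ from Lemma 7, and let $\sigma$ be the support function of $P$. For $p=1$ or $p<0$, the recursion $\xi_k=\xi_{k-1}-k^p\Omega^ke$ has a solution with

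$$\xi_{k-1}=\Omega^k\big[k^p(I-\Omega)^{-1}e+pk^{p-1}\Omega(I-\Omega)^{-2}e+O(k^{p-2})\big].$$

For $p=1$ this holds without remainder, by substitution. For $p<0$, take $\xi_{k-1}=\sum_{l\ge k}l^p\Omega^le$ and sum by parts twice. The remainder is $O(k^{p-2})$ by Dirichlet's estimate, since the second differences of $l^p$ decrease to zero.

Let $\theta_k\lambda_k$ be a finite positive combination of such powers, with leading term $c_0k^p$. Put $w_k=\lambda_k\Omega^ke$, and let $\xi_k$ be the corresponding solution of $\xi_k=\xi_{k-1}-\theta_kw_k$. Then

$$\eta_k:=\xi_{k-1}-\frac{w_k-w_{k-1}}{\tau_k}=c_0k^p\,\Omega^k\big(Q+o(1)\big).$$

By the strict inequalities of Lemma 7, for large $k$,

$$\Omega^ke\in\partial\sigma(\eta_k),\qquad\rho_k:=\sigma(\eta_k)=\langle\eta_k,\Omega^ke\rangle.\tag{25}$$

Up to $O(k^{p-2})$, the last expression is a finite linear combination of powers of $k$. Consequently

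$$\rho_k\sim c_0\langle Q,e\rangle k^p,\qquad\rho_{k+1}-\rho_k\sim p\,c_0\langle Q,e\rangle k^{p-1}.\tag{26}$$

We shall use that (11) is equivalent to $y_k\in\partial f_1\big(x_{k-1}-(y_k-y_{k-1})/\tau_k\big)$.

(ii) Choose $\lambda_k=k/\theta_k$, so that $p=1$. For $k\ge k_0$, both $\rho_k$ and $\lambda_k$ are positive and increase strictly to infinity. Let $\Gamma'$ be a continuous strictly increasing function on $[0,\infty)$ with $\Gamma'(0)=0$ and $\Gamma'(\rho_k)=\lambda_k$. Let $\Gamma$ be a primitive of it, and put $f_1=\Gamma\circ\sigma$. This function is finite and convex, and its only minimizer is $0$. By (25), $w_k\in\partial f_1(\eta_k)$. Hence $(\xi_k,w_k)$ is a PDHG trajectory, and $\|\xi_k\|\to\infty$.

(iii) Choose $\lambda_k=1+Bk^{2a-1}$, with $B>0$ to be fixed. Since $a<1/2$, we have $p=-a$ and $c_0=\theta$. Add a fifth coordinate by setting

$$t_k=\sin\log k,\qquad s_k=\frac{t_{k-1}-t_k}{\theta_k},\qquad\tilde t_k=t_{k-1}-\frac{s_k-s_{k-1}}{\tau_k}.$$

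Then $s_k=O(k^{a-1})$, $s_{k+1}-s_k=O(k^{a-2})$ and $\tilde t_k=t_{k-1}+O(k^{-2})$. Put $d_{jk}=\min\{1,|\log(j/k)|\}$. By (26), $\rho_k$ is eventually decreasing. Summing increments gives, for $j,k\ge k_0$,

$$|\rho_j-\rho_k|\ge ck^{-a}d_{jk},\qquad|\tilde t_j-\tilde t_k|\le Cd_{jk}.$$

Also $\lambda_k-\lambda_{k+1}\ge cBk^{2a-2}$. Here $k_0$ depends on $B$, but $c$ and $C$ do not.

For $k\ge k_0$ define $\ell_k(\rho,t)=\lambda_k\rho+s_kt+c_k$. Choose the constants $c_k$ recursively so that $\ell_k=\ell_{k+1}$ at $(\rho_k,\tilde t_k)$. Then

$$(\ell_k-\ell_{k+1})(\rho_j,\tilde t_j)=(\lambda_k-\lambda_{k+1})(\rho_j-\rho_k)+(s_k-s_{k+1})(\tilde t_j-\tilde t_k).$$

The first term has the sign of $k-j$ and modulus at least $cBk^{a-2}d_{jk}$. The second has modulus at most $Ck^{a-2}d_{jk}$. For large $B$ the sum has the sign of $k-j$. Hence $\ell_j$ is the largest of all the $\ell_k$ at $(\rho_j,\tilde t_j)$.

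Set $f_1(\xi,t)=\sup_{k\ge k_0}\ell_k(\sigma(\xi),t)$, and let $f_0$ be the indicator of $\{|t|\le1\}$. The function $f_1$ is a supremum of uniformly Lipschitz convex functions and is finite at $(\eta_j,\tilde t_j)$. It is therefore Lipschitz, and (2) holds. The function $f_0+f_1$ is coercive, so $X^*$ is nonempty and bounded. By (25) and the maximality of $\ell_j$, we have $(w_j,s_j)\in\partial f_1(\eta_j,\tilde t_j)$. Thus $x_k=(\xi_k,t_k)$, $y_k=(w_k,s_k)$ is a PDHG trajectory, and $t_k$ does not converge. □

Theorems 1–3 together prove the table in Section 1.

## 4 Applications to Total Variation image restoration problems

Let $\nabla$ be the discrete gradient, $H$ the blurring matrix and $\lambda>0$ the regularization parameter.

### 4.1 Gaussian and impulse noise

Take $A=\lambda\nabla$ and let $f_1$ be the sum of the pixelwise Euclidean norms. Let $f_0$ be the least squares or the $\ell_1$ discrepancy, and assume that a minimizer exists. Condition (2) holds, but the minimizer need not be unique.

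The schedules used in [4, 19] are rational functions of $k$ with $a=b=1$. Several of them have $\kappa>2$, so they are covered by Theorem 1(ii) rather than by Theorem 2. For $\kappa<2$, Theorem 2 gives convergence to a single restored image with much more slowly decreasing steps. Examples are $\theta_k=\theta k^{-a}$, $\tau_k=\tau k^a$ with any $0<a\le1/2$, which violate both conditions in (3).

### 4.2 Poisson noise

For deblurring, the Kullback–Leibler term has no closed-form resolvent. The explicit scheme used for this case in [4] is shown there to converge only if its iterates are assumed bounded. Theorem 2 permits the familiar alternative of dualizing the discrepancy, which (2) had excluded.

Let $c_i\ge0$ be the counts and $\bar b\ge0$ the background. Suppose that $H$ is nonnegative, with no zero row or column. Let $f_0$ be the indicator of $\{x\ge0\}$, put $Ax=(Hx,\lambda\nabla x)$, and set

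$$f_1(w,w')=\sum_i\Big[c_i\log\frac{c_i}{w_i+\bar b}+w_i+\bar b-c_i\Big]+\sum_i\|w_i'\|,$$

with the usual lower semicontinuous extension. The objective is coercive, and $f_1$ is continuous at $Ax$ whenever $x>0$. Hence a saddle point exists.

Step (12) is a projection onto the nonnegative orthant. Step (11) projects the TV components onto unit discs, and maps each data component $\tilde y_i$ of its argument to

$$\tfrac12\Big(1+s_i-\sqrt{(1-s_i)^2+4\tau_kc_i}\Big),\qquad s_i=\tilde y_i+\tau_k\bar b.$$

Under B1–B2 this closed-form iteration converges to a minimizer. No hypothesis on the iterates is needed, even when the background is zero.

## 5 Conclusions

With regular diminishing steplengths and $\kappa<2$, the primal PDHG iterates converge on every finite-dimensional problem of the form (1) that has a saddle point. The decrease of $\theta_k/\tau_k$ supplies the necessary damping, so no extrapolation, strong convexity or bounded dual domain is required. When the dual domain and the nonempty solution set are bounded, A1, A2 and $\theta_k/\tau_k\to0$ already give convergence in value and in distance.

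For power laws with $0<a\le1$, these conditions are sharp apart from two cases that we do not decide. One is $\kappa=2$. The other is convergence of the whole sequence under (2) when $a=1/2$ and $\kappa>2$. We also do not know how far the regularity in B1–B2 can be weakened.
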